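# Convergence criteria and two-sided error estimates for series of sigmoidal functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Costarelli and Spigler approximated absolutely continuous functions by series of sigmoidal functions whose derivative $\phi$ generates a partition of unity. We remove this hypothesis. For $\phi\ge0$, the series converge uniformly for every absolutely continuous function if and only if the periodization of $\phi$ is essentially bounded. If $\phi$ is continuous, has summable maxima on unit intervals, and does not generate a partition of unity, then a continuous function $f$ of bounded variation is approximated if and only if $df$ is a Rajchman measure. Under moment conditions on $\phi$ and $\phi'$, with $\phi\geq 0$ in the partition of unity case, we obtain two-sided estimates for the sum of the errors at two proportional weights, for every continuous $f$. For the logistic and hyperbolic tangent functions, the largest error beyond a given weight is equivalent to a modulus defined by cosine–Stieltjes integrals.

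**Keywords** Sigmoidal functions · Neural networks approximation · Order of approximation · Strong converse inequality · Saturation · Rajchman measures

**Mathematics Subject Classification** 41A25 · 41A27 · 41A30 · 41A40 · 42A38

## 1 Introduction

In this paper, we study which functions are approximated by series of sigmoidal functions, and how fast. Let $\phi\in L^1(\mathbb R)$ be real valued with integral one, and let $\sigma(x):=\int_{-\infty}^x\phi(t)\,dt$. We consider the operators

$$(S_wf)(x):=f(a)+\sum_{k\in\mathbb Z}\left[\int_a^b\phi(wy-k)\,df(y)\right]\sigma(wx-k),\qquad x\in[a,b],\tag{I}$$

with a real weight $w>0$. Costarelli and Spigler [4] introduced them for absolutely continuous $f$ and for $\phi$ in the class $\Phi$ of continuous nonnegative functions such that

$$(\varphi1)\quad \phi(x)\le C(1+|x|)^{-\alpha}\ \text{ for some }\alpha\ge2,\qquad\quad(\varphi2)\quad\sum_{k\in\mathbb Z}\phi(x-k)\equiv1 .$$

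Their main result [4, Theorem 2.6] states that $S_wf\to f$ uniformly, and that the error is $O(1/w)$ for $f\in C^1$. Condition $(\varphi2)$ excludes the logistic, hyperbolic tangent and Gompertz functions, for which different operators are used in [4, Sect. 5].

We improve this theorem in three ways.

1. *The kernels.* For $\phi\ge0$, convergence for all absolutely continuous $f$ holds exactly when $\sum_k\phi(\cdot-k)$ is essentially bounded (Theorem 2.4). Thus neither $(\varphi1)$ nor $(\varphi2)$ is needed. Within $\Phi$, the rate $O(1/w)$ on $C^1$ holds exactly when $\int|t|\phi(t)\,dt<\infty$. This corrects [4] in the case $\alpha=2$.

2. *The order.* Under moment conditions on $\phi$ and $\phi'$, with $\phi\ge0$ if $(\varphi2)$ holds, we determine up to constants the sum of the errors at $w$ and $\Lambda w$, for a large fixed $\Lambda$ and every continuous $f$ (Theorem 3.2). The saturation order is $w^{-2}$ if $(\varphi2)$ holds, and $w^{-1}$ if it fails.

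3. *The functions.* Let $\phi$ be continuous, with summable maxima on unit intervals. Under $(\varphi2)$, every continuous $f$ of bounded variation is approximated. Otherwise, such an $f$ is approximated exactly when its Fourier–Stieltjes transform vanishes at infinity (Theorem 4.2).

The last result has a quantitative form (Theorem 4.3). For the logistic and hyperbolic tangent functions, every $f\in C[a,b]$ and all large $w$, it reads

$$\sup_{v\ge w}\|S_vf-f\|_\infty\ \asymp\ \sup_{v\ge w}\ \max_{x\in[a,b]}\left|\int_a^x\cos(2\pi vy)\,df(y)\right|,\tag{II}$$

with constants independent of $f$ and $w$.

The closest earlier work concerns quasi-projection operators, since $f'\mapsto(S_wf)'$ is one of them. Kolomoitsev and Skopina [9] proved direct and, under further hypotheses, two-sided uniform estimates for such operators on $\mathbb R^d$. They assume the Strang–Fix conditions, the first of which is $(\varphi2)$. Without these conditions, an oscillating error remains, which tends to zero only weakly. This is well known from the approximate approximations of Maz'ya and Schmidt [11]. Bui and Laugesen [1,2] removed that error by averaging over scales. The sufficiency part of Theorem 2.4 rests on the same cancellation, obtained here by integration. To our knowledge, the two-sided estimates for (I) and the Fourier–Stieltjes characterizations are new.

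Our results concern the operators (I), and not best approximation by neural networks (NNs). Sampled coefficients give convergence for all continuous functions [3], and other constructions give higher orders for smooth functions [7,12].

## 2 Approximation of absolutely continuous functions

We write $\|\cdot\|_\infty$ for the sup norm on $[a,b]$, and $\ell:=b-a>0$. For a real $f\in C[a,b]$, let $\tilde f$ be its continuous extension which is constant on each side of $[a,b]$, and put

$$\omega_r(f,\delta):=\sup\{|\Delta_h^r\tilde f(x)|:\ x\in\mathbb R,\ |h|\le\delta\},\qquad r=1,2,$$

where $\Delta^r_h$ is the forward difference of order $r$. The constants $C$, and those implied by $\asymp$, never depend on $f$ or $w$.

Two classical facts will be used. If $h$ is absolutely continuous and $u$ is continuous on a compact interval $I$, integration by parts gives

$$\Big|\int_Ih\,du\Big|\le[h]_I\operatorname{osc}_Iu,\qquad[h]_I:=\max_I|h|+\int_I|h'|,\tag{1}$$

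where $\operatorname{osc}_Iu:=\max_{x,y\in I}|u(x)-u(y)|$. The second fact is Fejér's lemma. If $p$ is bounded and 1-periodic with mean zero, and $h$ is integrable on a bounded interval $J$, then

$$\lim_{w\to\infty}\int_Ip(wy+\theta)h(y)\,dy=0,\tag{2}$$

uniformly in $\theta\in\mathbb R$ and in the intervals $I\subset J$. This is clear for step functions $h$, and follows in general by density.

**Definition 2.1** A *kernel* is a real function $\phi\in L^1(\mathbb R)$ with $\int\phi=1$. It belongs to

- $\Phi_*$, if $\sum_k|\phi(\cdot-k)|$ is essentially bounded;
- $\Phi_0$, if it is continuous and $\sum_j\max_{[j,j+1]}|\phi|<\infty$;
- $\Phi_r$, $r=1,2$, if it is locally absolutely continuous and $\int(1+|t|)^r(|\phi|+|\phi'|)\,dt<\infty$.

We have $\Phi_2\subset\Phi_1\subset\Phi_0\subset\Phi_*$ and $\Phi\subset\Phi_0$. For $\phi\in\Phi_r$, $r=1,2$, the numbers $n_j:=[\phi]_{[j,j+1]}$ satisfy $\sum_j(1+|j|)^rn_j<\infty$, and we put $A:=\sum_jn_j$. Define

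$$Q(y):=\sum_k\phi(y-k)-1,\qquad K(z,y):=\sum_k\phi(z-k)\phi(y-k),$$

$$\tau(w):=\int_{\mathbb R}\min\{1,|t|/w\}\,|\phi(t)|\,dt .$$

The function $Q$ is 1-periodic with mean zero, and $(\varphi2)$ means $Q\equiv0$. Also, $\tau(w)\to0$ as $w\to\infty$.

**Remark 2.2** If $\phi\in\Phi_0$ and $Q\equiv0$, then $K$ is continuous, $K(z+1,y+1)=K(z,y)$, and $K(y,y)>0$. Hence $K$ has a positive lower bound on a strip around the diagonal.

Let $\beta_k$ be the coefficient in brackets in (I). We have $\sum|\beta_k|<\infty$ in each of the following cases: $\phi\in\Phi_*$ and $f\in AC[a,b]$; $\phi\in\Phi_0$ and $f$ continuous of bounded variation; $\phi\in\Phi_1$ and $f\in C[a,b]$. In the last case, (1) gives

$$|\beta_k|\le\omega_1(f,1/w)\sum_{wa-1\le j\le wb}n_{j-k}\le A\,\omega_1(f,1/w).\tag{3}$$

Put $E(f,w):=\|S_wf-f\|_\infty$. In all three cases,

$$S_wf-f=R_wf+B_wf,\tag{4}$$

where

$$(R_wf)(x):=\int_a^xQ(wy)\,df(y),\qquad(B_wf)(x):=\int_a^bL(wx,wy)\,df(y),$$

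$$L(x,y):=\sum_k\phi(y-k)\big[\sigma(x-k)-\mathbf 1_{y\le x}\big].$$

We first estimate $B_w$.

**Lemma 2.3** *(i) If $\phi\in\Phi_*$ and $f$ is Lipschitz, then $\|B_wf\|_\infty\le C\tau(w)\|f'\|_{L^\infty}$ for $w\ge1$.*

*(ii) If $\phi\in\Phi_0$ and $f$ is continuous of bounded variation, then $\|B_wf\|_\infty\to0$ as $w\to\infty$.*

*(iii) If $\phi\in\Phi_1$ and $f\in C[a,b]$, then $\|B_wf\|_\infty\le C\omega_1(f,1/w)$, with $C$ depending only on $\phi$.*

*Proof* (i) Writing $\sigma$ as an integral and substituting $s=wy-k$, we get

$$w(B_wf)(x)=\iint\phi(s)\phi(t)\sum_{k:\ wa\le k+s\le wb}\big[\mathbf 1_{k+t\le wx}-\mathbf 1_{k+s\le wx}\big]f'\Big(\frac{k+s}w\Big)\,ds\,dt.\tag{5}$$

The sum has at most $1+\min\{|s-t|,w\ell\}$ nonzero terms. This number is at most $1+C\min\{|s|,w\}+C\min\{|t|,w\}$. Since $w\tau(w)\ge\tau(1)>0$, the estimate follows.

(ii) The function $L$ is bounded. Let $|x-y|\ge2M$. In the terms of $L(x,y)$ with $|y-k|<M$, the bracket has modulus at most $\int_{|t|>M}|\phi|$. The other terms are controlled by a tail of the series in the definition of $\Phi_0$. So $L(x,y)\to0$ uniformly as $|x-y|\to\infty$. Moreover, $|df|([x-2M/w,x+2M/w])\to0$ uniformly in $x$, because $|df|$ has no atoms. These facts give (ii).

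(iii) By a dilation, assume $w=1$. Split the integral at the integers and at $x$. By (1),

$$|(B_1f)(x)|\le2\omega_1(f,1)\sum_in_i\sum_k\sup_{s\in[i,i+1]}|\sigma(x-k)-\mathbf 1_{s\le x-k}|.$$

The inner sum is at most

$$|i|+2+\sum_k|\sigma(x-k)-\mathbf 1_{0\le x-k}|\le|i|+2+\int(2|t|+1)|\phi(t)|\,dt,$$

and $\sum(1+|i|)n_i<\infty$. □

**Theorem 2.4** *(i) If $\phi\in\Phi_*$, then $E(f,w)\to0$ for every $f\in AC[a,b]$. If a kernel $\phi\ge0$ is not in $\Phi_*$, there is a nondecreasing $f\in AC[a,b]$ with $\limsup_{w\to\infty}(S_wf)(b)=+\infty$.*

*(ii) Let $0\le\phi\in\Phi_0$. For all large $w$,*

$$\sup\{E(f,w):\ f\in C^1[a,b],\ \|f'\|_\infty\le1\}\asymp\int_0^1|Q(y)|\,dy+\tau(w).$$

*Moreover, $E(f,w)=O(1/w)$ for every $f\in C^1[a,b]$ if and only if $Q\equiv0$ and $\int|t|\phi(t)\,dt<\infty$.*

*Proof* (i) For $\phi\in\Phi_*$ we have $E(f,w)\le C\|f'\|_{L^1}$. By density, we may therefore assume $f'$ bounded. Then $R_wf\to0$ uniformly by (2), and $B_wf\to0$ uniformly by Lemma 2.3 (i).

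Now let $0\le\phi\notin\Phi_*$. For nondecreasing $f\in AC[a,b]$ we have, with the value $+\infty$ allowed,

$$(S_wf)(b)=f(a)+\int_a^bH_wf',\qquad H_w(y):=\sum_k\phi(wy-k)\sigma(wb-k).$$

For fixed $M$ and all large $w$,

$$H_w\Big(\frac{\lceil wa\rceil+s}w\Big)\ge\frac12\sum_{|k|\le M}\phi(s-k),\qquad0\le s\le1.$$

Hence $\|H_w\|_{L^\infty(a,b)}\to\infty$. Choose $w_n\to\infty$ and $h_n\ge0$ with $\int_a^b h_n=2^{-n}$ and $\int_a^b H_{w_n}h_n\ge n$, and take $f'=\sum h_n$.

(ii) The supremum of $\|R_wf\|_\infty$ over the given functions is $\int_a^b|Q(wy)|\,dy$, which tends to $\ell\int_0^1|Q|$. With Lemma 2.3 (i), this gives the upper bound, and also the lower bound when $Q\not\equiv0$.

Let $Q\equiv0$ and $f(x)=x$. By Remark 2.2, for large $w$,

$$wE(f,w)\ge w(B_wf)(a)=\iint_{z<wa<y<wb}K(z,y)\,dz\,dy\ge C^{-1}.$$

For $x=a$ and almost every $s$, the sum in (5) counts the integers in $[wa-s,\min\{wa-t,wb-s\}]$. By symmetry in $s$ and $t$, it follows that

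$$wE(f,w)\ge\frac12\iint\min\{|s-t|,w\ell\}\phi(s)\phi(t)\,ds\,dt-1\ge C^{-1}w\tau(w)-C.$$

For the last step, restrict $t$ to a bounded interval carrying half of the mass of $\phi$. The two bounds together give $E(f,w)\ge C^{-1}\tau(w)$.

The final assertion follows from the uniform boundedness principle, since $w\tau(w)$ increases to $\int|t|\phi(t)\,dt$. □

**Remark 2.5** The Fejér kernel $(1-\cos t)/(\pi t^2)$ is one of the examples of functions in $\Phi$ given in [4]. For this kernel and $f(x)=x$, the proof above gives $E(f,w)\asymp w^{-1}\log w$. So the rate stated in [4, Theorem 2.6] can fail for $\alpha=2$. The last double integral in formula (6) of that paper is infinite. Theorem 2.4 (ii) proves the stated rate for $\alpha>2$.

## 3 The exact order of approximation for continuous functions

When $(\varphi2)$ holds, we need a second order representation of the error. Let

$$G(x,t):=\iint_{z<\min\{x,t\},\ y>\max\{x,t\}}K(z,y)\,dz\,dy.$$

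**Lemma 3.1** *Let $0\le\phi\in\Phi_2$ and $Q\equiv0$. Then $G$ has a positive lower bound on a strip around the diagonal, and $0\le G(x,t)\le\gamma(|x-t|)$, where $\gamma$ is bounded, nonincreasing and integrable on $[0,\infty)$. If $u\in C^1[a,b]$ and $u'\in AC[a,b]$, then*

$$w(S_wu-u)(x)=\int_a^bG(wx,wt)u''(t)\,dt+G(wx,wa)u'(a)-G(wx,wb)u'(b).\tag{6}$$

*Proof* The lower bound follows from Remark 2.2. Next, $G(x,t)$ is the integral of $\phi(s)\phi(s')$ times the number of integers in $(\max\{x,t\}-s',\min\{x,t\}-s)$. We can therefore take

$$\gamma(\rho):=\iint_{s'-s>\rho}(1+s'-s)\phi(s)\phi(s')\,ds\,ds',$$

which is integrable because $\phi$ has a second moment.

It suffices to prove (6) for $w=1$. Let $v:=u'\mathbf 1_{[a,b]}$. Since $L(x,y)=\int K(z,y)[\mathbf 1_{z\le x}-\mathbf 1_{y\le x}]\,dz$ and $K$ is symmetric,

$$(B_1u)(x)=\iint_{z<x<y}K(z,y)\,[v(y)-v(z)]\,dz\,dy=\int_{\mathbb R}G(x,t)\,dv(t).$$

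The measure $dv$ has density $u''$ on $(a,b)$, and masses $u'(a)$ at $a$ and $-u'(b)$ at $b$. □

We can now prove the two-sided estimate. Inequality (8) below is a strong converse inequality of type B in the sense of Ditzian and Ivanov [6]. The device of applying the finer operator to the output of the coarser one comes from their work.

**Theorem 3.2** *Assume one of the following:*

*(a) $\phi\in\Phi_1$ and $Q\not\equiv0$; in this case let $r=1$;*

*(b) $0\le\phi\in\Phi_2$ and $Q\equiv0$; in this case let $r=2$.*

*There is $\Lambda_0>1$, depending only on $\phi$, such that for each $\Lambda\ge\Lambda_0$, every $f\in C[a,b]$ and every $w\ge2/\ell$,*

$$\|S_wf-f-R_wf\|_\infty\le C\,\omega_r(f,1/w),\tag{7}$$

$$\omega_r(f,1/w)\le C\,\big(E(f,w)+E(f,\Lambda w)\big).\tag{8}$$

*Consequently,*

$$E(f,w)+E(f,\Lambda w)\asymp\omega_r(f,1/w)+\|R_wf\|_\infty+\|R_{\Lambda w}f\|_\infty,\tag{9}$$

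*where the last two terms vanish in case (b). The constants depend only on $\phi$ and $\Lambda$.*

*Proof* Relation (9) follows at once from (7) and (8). By a dilation, assume $w=1$ and $\ell\ge2$. Put

$$\mu:=\omega_r(f,1),\qquad\mathcal E:=E(f,1)+E(f,\Lambda),\qquad g:=S_1f,\qquad\delta:=\Lambda^{-1/2},$$

where $\Lambda\ge9$. In this proof, $C$ depends only on $\phi$. The symbol $\varepsilon_\Lambda$ denotes quantities which depend only on $\phi$ and $\Lambda$, and tend to zero as $\Lambda\to\infty$. To obtain (8), it is enough to show that

$$\mu\le C\Lambda^r\mathcal E+\varepsilon_\Lambda\mu.\tag{10}$$

We shall use $g'=\sum_k\beta_k\phi(\cdot-k)$ and

$$S_\Lambda g-g=(S_\Lambda f-f)+S_\Lambda(g-f)-(g-f).\tag{11}$$

*Case (a).* Here (7) is Lemma 2.3 (iii). By (3), $|g'|\le A^2\mu$. Since $\sum_k|\phi'(\cdot-k)|$ is periodic and locally integrable, we also have

$$|g'(x)-g'(y)|\le\varepsilon_\Lambda\mu\qquad\text{for }|x-y|\le3\delta.\tag{12}$$

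Now

$$(S_\Lambda g)'(x)=\Lambda\int_a^bK(\Lambda x,\Lambda y)g'(y)\,dy,$$

and, uniformly in $z$,

$$\int K(z,y)\,dy=1+Q(z),\qquad\int|K(z,y)|\,dy\le A^2,\qquad\int_{|y-z|>2\sqrt\Lambda}|K(z,y)|\,dy\le\varepsilon_\Lambda.$$

Together with (12), these relations give

$$|(S_\Lambda g-g)'(x)-Q(\Lambda x)g'(x)|\le\varepsilon_\Lambda\mu,\qquad x\in[a+2\delta,b-2\delta].\tag{13}$$

A primitive of $Q$ is periodic and has oscillation $\kappa>0$. Hence, for $x_0\in[a+2\delta,b-3\delta]$, there is an interval $I\subset[x_0,x_0+1/\Lambda]$ with $|\int_IQ(\Lambda x)\,dx|=\kappa/\Lambda$. Integrating over $I$ and using (12) and (13), we find

$$\kappa|g'(x_0)|\le\Lambda\operatorname{osc}_I(S_\Lambda g-g)+\varepsilon_\Lambda\mu.$$

By (3), $|(S_\Lambda(g-f))'|\le2A^2\Lambda E(f,1)$. So (11) shows that the oscillation above is at most $C\mathcal E$. Using (12) near the endpoints, we obtain $\|g'\|_\infty\le C\Lambda\mathcal E+\varepsilon_\Lambda\mu$. Since $\mu\le2E(f,1)+\|g'\|_\infty$, (10) follows.

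*Case (b), direct estimate.* Let $u$ be the convolution of $\tilde f$ with $(1-|t|)_+$. Then

$$|u-\tilde f|\le\mu/2,\qquad|u''|\le\mu,\qquad u'=0\ \text{ outside }(a-1,b+1).$$

Replacing $f$ by $\tilde f$ on $[a-1,b+1]$ does not change $S_1f$. On this larger interval, apply Lemma 2.3 (iii) to $\tilde f-u$ and Lemma 3.1 to $u$. This proves (7).

*Case (b), converse estimate.* For every $x_0\in\mathbb R$, by (3),

$$|\beta_k-u'(x_0)|\le\Big|\int\phi(y-k)\,d(\tilde f-u)(y)\Big|+\mu\int\phi(y-k)|y-x_0|\,dy\le C\mu(1+|k-x_0|).$$

By $(\varphi2)$, $g'-u'(x_0)=\sum_k(\beta_k-u'(x_0))\phi(\cdot-k)$. Since $|u'(a)|,|u'(b)|\le\mu$, we get

$$|g'(a)|+|g'(b)|\le C\mu.\tag{14}$$

Taking $x_0=j\in\mathbb Z$ and differentiating, we also get, in $L^1(0,2)$,

$$g''(j+t)=\sum_k\eta_{j,k}\,\phi'(t-k),\qquad|\eta_{j,k}|\le C\mu(1+|k|).\tag{15}$$

The function $\sum_k(1+|k|)|\phi'(t-k)|$ is integrable on $(0,2)$. Therefore, for intervals $I$,

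$$\int_I|g''|\le C\mu\quad\text{if }|I|\le1,\qquad\int_I|g''|\le\varepsilon_\Lambda\mu\quad\text{if }|I|\le2\delta.\tag{16}$$

The function $V(t):=\int G(x,t)\,dx$ is bounded and 1-periodic, with mean $\overline V>0$. Let $[c,d]\subset[a,b]$ with $d-c\le1$, and take $j=\lfloor c\rfloor$. Apply (2), with $p=V-\overline V$, to each term in (15), and use dominated convergence in $k$. This gives, uniformly in $c$ and $d$,

$$\Big|\int_c^dV(\Lambda t)g''(t)\,dt-\overline V\,[g'(d)-g'(c)]\Big|\le\varepsilon_\Lambda\mu.\tag{17}$$

Put $W(t):=\int_{\Lambda c}^{\Lambda d}G(x,\Lambda t)\,dx$. By Lemma 3.1, $0\le W\le C$, and

$$|W(t)-V(\Lambda t)|\le2\int_{\sqrt\Lambda}^\infty\gamma\qquad\text{if }t\in[c+\delta,d-\delta],$$

$$W(t)\le\int_{\Lambda(\delta+n)}^{\Lambda(\delta+n+1)}\gamma\qquad\text{if }\operatorname{dist}(t,[c,d])\ge\delta+n,\quad n=0,1,\dots$$

The last bounds have sum $\int_{\sqrt\Lambda}^\infty\gamma$. In view of (16), the integral in (17) thus differs from $\int_a^bWg''$ by at most $\varepsilon_\Lambda\mu$.

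By (11) and Lemma 2.3 (iii), $\|S_\Lambda g-g\|_\infty\le C\mathcal E$. Integrating (6), for the function $g$ and the weight $\Lambda$, over $[c,d]$, we arrive at

$$\big|\overline V[g'(d)-g'(c)]+W(a)g'(a)-W(b)g'(b)\big|\le\Theta,\tag{18}$$

where $\Theta$ stands for any expression of the form $C\Lambda^2\mathcal E+\varepsilon_\Lambda\mu$.

If $[c,d]\subset[a+\delta,b-\delta]$, then $W(a),W(b)\le\varepsilon_\Lambda$. So (14) and (18) give $|g'(d)-g'(c)|\le\Theta$. By (16), this extends to all $[c,d]\subset[a,b]$ of length at most one.

Next take $[c,d]=[a,a+1]$. Then $W(b)\le\varepsilon_\Lambda$, while $W(a)\ge C^{-1}$ by Lemma 3.1. Hence (18) yields $|g'(a)|\le\Theta$. In the same way, $|g'(b)|\le\Theta$.

We have shown that $g'\mathbf 1_{[a,b]}$ varies by at most $\Theta$ on every unit interval of $\mathbb R$. Therefore $\omega_2(g,1)\le\Theta$, and $\mu\le4E(f,1)+\omega_2(g,1)$ gives (10). □

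From now on, a star denotes the supremum over all larger weights, possibly infinite. Thus $E^*(f,w):=\sup_{v\ge w}E(f,v)$ and $R^*(f,w):=\sup_{v\ge w}\|R_vf\|_\infty$.

**Corollary 3.3** *Under the hypotheses of Theorem 3.2,*

$$E^*(f,w)\asymp\omega_r(f,1/w)+R^*(f,w),\tag{19}$$

*and $E(f,w)=o(w^{-r})$ only for constant $f$. In case (b), $E(f,w)=O(1/w)$ if and only if $\tilde f$ is in the Zygmund class. In the same case, $E(f,w)=O(w^{-2})$ if and only if $f$ has a Lipschitz derivative and $f'(a)=f'(b)=0$.*

*Proof* Take suprema in (9). Then use the standard facts [5, Chap. 2] that $\omega_r=o(\delta^r)$ only for polynomials of degree less than $r$, and that $\omega_2=O(\delta^2)$ exactly for functions with a Lipschitz derivative, both applied to $\tilde f$. □

## 4 Sigmoidal functions and Fourier–Stieltjes transforms

We now identify the term $R^*$. Let $\widehat\phi(\xi):=\int\phi(t)e^{-i\xi t}dt$ and $\widehat{df}(\xi):=\int_a^be^{-i\xi y}df(y)$. A finite measure is called a *Rajchman measure* if its Fourier transform vanishes at infinity; see [10].

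The Fourier coefficients of $Q$ are $q_m:=\widehat\phi(2\pi m)$, $m\ne0$, and $q_{-m}=\overline{q_m}$. When $Q\not\equiv0$, let $m_0$ be the least positive integer with $q_{m_0}\ne0$. The next lemma isolates this harmonic by varying the weight.

**Lemma 4.1** *Let $Q\not\equiv0$. Suppose that $\phi\in\Phi_0$ and $f$ is continuous of bounded variation, or that $\phi\in\Phi_1$ and $f\in C[a,b]$. Let $I\subset[a,b]$ be $[c,d]$ or $[-d,-c]$, with $0<c<d$. Then*

$$\Big|\int_Ie^{2\pi im_0wy}\,df(y)\Big|\le C\Big(1+\log\frac dc\Big)R^*(f,w),$$

*with $C$ depending only on $\phi$.*

*Proof* Let $I=[c,d]$. The integer translates of $\chi(\theta):=(1-|\theta-1|)_+$ sum to one. With $\psi(\theta):=\chi(\theta)e^{-2\pi im_0\theta}$ and $h_t(y):=y\psi(ty)$, we thus have, for $y\in I$,

$$q_{m_0}e^{2\pi im_0wy}=\int_0^2Q(wy+\theta)\psi(\theta)\,d\theta=\int_0^{2/c}Q((w+t)y)\,h_t(y)\,dt.$$

It follows that

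$$q_{m_0}\int_Ie^{2\pi im_0wy}\,df(y)=\int_0^{2/c}\Big[\int_Ih_t\,d(R_{w+t}f)\Big]dt.$$

For $f$ of bounded variation, this is Fubini's theorem. If $\phi\in\Phi_1$, then $Q$ is locally absolutely continuous. By (1), both sides are then continuous in $f$ for the sup norm, so the identity extends to $C[a,b]$.

On $[0,\infty)$, the function $h_t$ vanishes at $0$ and beyond $2/t$, and $|h_t'(y)|=|\psi(ty)+ty\psi'(ty)|\le C$. Hence $[h_t]_I\le C\min\{d,2/t\}$. Apply (1), and note that

$$\int_0^{2/c}\min\{d,2/t\}\,dt=2+2\log(d/c).$$

For $I=[-d,-c]$, repeat the argument with $\chi(-\theta)$ in place of $\chi(\theta)$ and $h_t(y):=|y|\psi(ty)$. □

**Theorem 4.2** *Let $\phi\in\Phi_0$, and let $f$ be continuous and of bounded variation on $[a,b]$. Then $S_wf\to f$ uniformly as $w\to\infty$ if and only if $Q\equiv0$ or $df$ is a Rajchman measure.*

*Proof* By Lemma 2.3 (ii), convergence is equivalent to $\|R_wf\|_\infty\to0$. We may assume $Q\not\equiv0$.

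Let $df$ be a Rajchman measure. Approximating $\mathbf 1_{[a,x]}$ in $L^1(|df|)$ by linear combinations of exponentials $e^{i\eta y}$, we see that $\int_a^xe^{i\xi y}df(y)\to0$ as $|\xi|\to\infty$. These functions of $x$ are equicontinuous, so the limit is uniform. Since $Q$ is a uniform limit of trigonometric polynomials with mean zero, $\|R_wf\|_\infty\to0$.

Conversely, let $R^*(f,w)\to0$. By Lemma 4.1, and since $f$ is real,

$$\limsup_{|\xi|\to\infty}|\widehat{df}(\xi)|\le|df|([-c,c])\qquad\text{for every }c>0.$$

The right-hand side tends to zero with $c$. □

For the quantitative version, define

$$\Omega(f,w):=\max_{x\in[a,b]}\Big|\int_a^xe^{2\pi iwy}df(y)\Big|,\qquad\Omega_{\cos}(f,w):=\max_{x\in[a,b]}\Big|\int_a^x\cos(2\pi wy)\,df(y)\Big|.$$

Let $\lambda(w):=1$ if $0\notin[a,b]$, and $\lambda(w):=\log w$ otherwise.

**Theorem 4.3** *Let $\phi\in\Phi_1$, $Q\not\equiv0$, $f\in C[a,b]$ and $w\ge\max\{2,2/\ell\}$.*

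*(i) We have*

$$\Omega(f,m_0w)\le C\lambda(w)E^*(f,w),\qquad E(f,w)\le C\sum_{m\ge m_0}|q_m|\,\Omega(f,mw).\tag{20}$$

*In particular, if $0\notin[a,b]$ and $\sum|q_m|<\infty$, then $E^*(f,w)\asymp\Omega^*(f,m_0w)$.*

*(ii) If $\phi$ is even and $|q_1|>\sum_{m\ge2}m|q_m|$, then $E^*(f,w)\asymp\Omega_{\cos}^*(f,w)$, whether or not $0\in[a,b]$.*

*Proof* (i) If $0\notin[a,b]$, the first inequality follows from Lemma 4.1 and (19). Otherwise, split $[a,x]$ at $\pm1/w$. By (1), the part in $[-1/w,1/w]$ contributes at most $C\omega_1(f,1/w)$. By Lemma 4.1, the other parts contribute at most $CR^*(f,w)\log w$. Now apply (19).

The Fejér means of $Q$ converge to $Q$ in the norm $[\,\cdot\,]_{[0,1]}$. Hence, by (1),

$$\|R_wf\|_\infty\le2\sum_{m\ge m_0}|q_m|\,\Omega(f,mw).$$

With $U(x):=\int_a^xe^{2\pi im_0wt}df(t)$, we have $f(y)-f(x)=\int_x^ye^{-2\pi im_0wt}dU(t)$. So (1) gives $\omega_1(f,1/w)\le C\,\Omega(f,m_0w)$. The second inequality now follows from (7).

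(ii) Here $Q(y)=2\sum_{m\ge1}q_m\cos(2\pi my)$, with convergence in $C^1$. Thus $R^*(f,w)\le C\,\Omega^*_{\cos}(f,w)$.

For every $\theta$, one of $|\cos\theta|$ and $|\cos2\theta|$ is at least $1/2$. So, on any interval $I\subset[a,b]$ of length at most $1/(100w)$, we have $|\cos(2\pi vy)|\ge1/4$ for some fixed $v\in\{w,2w\}$. Apply (1) on $I$, with $h(y)=1/\cos(2\pi vy)$ and $u(x)=\int_a^x\cos(2\pi vy)\,df(y)$. Adding at most $100$ such estimates, we obtain $\omega_1(f,1/w)\le C\,\Omega^*_{\cos}(f,w)$. By (19), $E^*\le C\,\Omega^*_{\cos}$.

For the converse, start from

$$2|q_1|\,\Omega_{\cos}(f,v)\le\|R_vf\|_\infty+2\sum_{m\ge2}|q_m|\,\Omega_{\cos}(f,mv).$$

By (1), $\Omega_{\cos}(f,v)$ grows at most linearly in $v$. Therefore

$$M_N:=\sup_{v\ge w}\frac{\Omega_{\cos}(f,v)}{\max\{1,v/N\}}$$

is finite for each $N\ge1$, and

$$2|q_1|M_N\le R^*(f,w)+2M_N\sum_{m\ge2}m|q_m|.$$

Thus $M_N\le CR^*(f,w)$, uniformly in $N$. Let $N\to\infty$ and use (19). □

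**Corollary 4.4** *Let $\phi\in\Phi_1$, $Q\not\equiv0$, $f\in C[a,b]$ and $0<s\le1$.*

*(i) If $\Omega(f,w)=O(w^{-s})$, then $E(f,w)=O(w^{-s})$. The converse holds if $0\notin[a,b]$.*

*(ii) On any interval, if one of $E(f,w)$ and $|\widehat{df}(w)|$ is $O(w^{-s})$, then the other is $O(w^{-s}\log w)$.*

*Proof* Since $\phi'\in L^1$, we have $q_m=O(1/m)$. Everything then follows from (20), once we show that $\widehat{df}(w)=O(w^{-s})$ implies $\Omega(f,w)=O(w^{-s}\log w)$.

Let $f_\varepsilon$ be the convolution of $\tilde f$ with a standard nonnegative mollifier. Then $|\widehat{f_\varepsilon'}|\le|\widehat{df}|$. By Parseval's formula, uniformly in $x\in[a,b]$ and $\varepsilon$,

$$\Big|\int_a^xe^{2\pi iwy}f_\varepsilon'(y)\,dy\Big|\le C\int_{\mathbb R}\frac{|\widehat{df}(\xi)|}{1+|\xi+2\pi w|}\,d\xi=O(w^{-s}\log w).$$

By (1), we may let $\varepsilon\to0$. □

In particular, under these hypotheses the saturation order $1/w$ is attained by every $f\in C^2[a,b]$.

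## 5 Application to neural networks

The series can be truncated without losing the two-sided estimates of case (a). Consider the NNs

$$(\mathcal N_wf)(x):=f(a)+\sum_{w(a-1)\le k\le w(b+1)}\beta_k\,\sigma(wx-k),$$

which have at most $(\ell+2)w+1$ neurons.

**Theorem 5.1** *Let $\phi\in\Phi_1$ and $Q\not\equiv0$. There is $w_1$ such that, for every $f\in C[a,b]$ and $w\ge w_1$,*

$$\tfrac12E^*(f,w)\le\sup_{v\ge w}\|\mathcal N_vf-f\|_\infty\le\tfrac32E^*(f,w).$$

*Proof* Sum the first inequality in (3), for the weight $v$, over the omitted indices $k$. A given $n_i$ occurs only if $|i|\ge v-1$, and then at most $|i|+2$ times. Hence, for $v\ge w$,

$$\|\mathcal N_vf-S_vf\|_\infty\le C\,\omega_1(f,1/w)\sum_{|i|\ge w-1}(1+|i|)n_i.$$

This bound is finite. By (19), it is at most $E^*(f,w)/2$ when $w$ is large, independently of $f$. □

We turn to examples. For the *logistic* function $(1+e^{-x})^{-1}$ and the *hyperbolic tangent* function $(1+\tanh x)/2$, the kernels are even and belong to $\Phi_1$. The Fourier transforms recalled in [4, Remark 3.4] give

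$$q_m=\frac{m\vartheta}{\sinh(m\vartheta)},\qquad\text{with }\vartheta=2\pi^2\text{ and }\vartheta=\pi^2,\text{ respectively}.$$

Since $q_m/q_1\le me^{-(m-1)\vartheta}$, Theorem 4.3 (ii) applies and proves (II). Note that $q_1$ is about $10^{-7}$ and $10^{-3}$, respectively, so the term $R_wf$ may be hard to see numerically.

For the *Gompertz* functions $\exp(-\alpha e^{-\beta x})$, $\alpha,\beta>0$, we have $\phi\in\Phi_1$ and $\widehat\phi(\xi)=\alpha^{-i\xi/\beta}\,\Gamma(1+i\xi/\beta)$. So Theorem 4.3 (i) applies, with $m_0=1$ and $\sum|q_m|<\infty$.

For each of these three activations, the following statements hold on $[0,1]$.

- Every absolutely continuous function is approximated uniformly. No rate holds for all of $C^1$, by Theorem 2.4 (ii) and the uniform boundedness principle.
- The Cantor function is not approximated uniformly, because $|\widehat{df}(2\pi3^n)|$ is a positive constant.
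- Minkowski's question mark function, which is also singular, is approximated with error $O(w^{-s})$ for some $s>0$. Indeed, Jordan and Sahlsten [8, Theorem 1.3 and Corollary 1.5] proved that its Fourier–Stieltjes transform is $O(|\xi|^{-\eta})$ for some $\eta>0$, and Corollary 4.4 applies.
- For $0<\nu<1$, the $\nu$-Hölder function $f(x)=\sum_{j\ge0}2^{-\nu j}\sin(2^jx)$ has unbounded errors. Termwise integration gives $\widehat{df}(2^n)=2^{(1-\nu)n-1}+O(1)$, and (20) applies.

**Remark 5.2** The logarithm in (20) cannot be removed or lowered when $0\in[a,b]$. Take the logistic function on $[0,1]$, and $f_n'(y)=\sin(2\pi ny)/y$. The sine integral is bounded, so $\Omega^*_{\cos}(f_n,n)\le C$. By (II), $E^*(f_n,n)\le C$. On the other hand,

$$\Omega(f_n,n)\ge\int_0^1\frac{\sin^2(2\pi ny)}y\,dy\ge C^{-1}\log n.$$

## References

1. Bui, H.-Q., Laugesen, R.S.: Affine systems that span Lebesgue spaces. J. Fourier Anal. Appl. **11**, 533–556 (2005)
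2. Bui, H.-Q., Laugesen, R.S.: Sobolev spaces and approximation by affine spanning systems. Math. Ann. **341**, 347–389 (2008)
3. Costarelli, D., Spigler, R.: Approximation results for neural network operators activated by sigmoidal functions. Neural Netw. **44**, 101–106 (2013)
4. Costarelli, D., Spigler, R.: Approximation by series of sigmoidal functions with applications to neural networks. Ann. Mat. Pura Appl. **194**, 289–306 (2015)
5. DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer, Berlin (1993)
6. Ditzian, Z., Ivanov, K.G.: Strong converse inequalities. J. Anal. Math. **61**, 61–111 (1993)
7. Fu, Z., Wang, Y.: Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797 (2026)
8. Jordan, T., Sahlsten, T.: Fourier transforms of Gibbs measures for the Gauss map. Math. Ann. **364**, 983–1023 (2016)
9. Kolomoitsev, Yu., Skopina, M.: Uniform approximation by multivariate quasi-projection operators. arXiv:2008.06977 (2020)
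10. Lyons, R.: Seventy years of Rajchman measures. J. Fourier Anal. Appl., Kahane Special Issue, 363–377 (1995)
11. Maz'ya, V., Schmidt, G.: Approximate Approximations. Mathematical Surveys and Monographs 141. American Mathematical Society, Providence (2007)
12. Mhaskar, H.N.: Neural networks for optimal approximation of smooth and analytic functions. Neural Comput. **8**, 164–177 (1996)
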